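# Minimax rates for mixtures of nonparametric regressions with crossing components

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately the components of a mixture of nonparametric regressions can be learned when they cross. Each response is a noisy value of one of $K$ unknown $\beta$-Hölder functions on $[0,1]^d$. The functions meet transversally, at most $M$ at a time. The Gaussian noise level and the mixing weights are unknown, and the weights may be equal. We find the minimax $L^p$ risk, up to constants, for every $1\le p\le\infty$. The classical rate $n^{-\beta/(2\beta+d)}$ holds exactly for $p<(2\beta+d)/(2\beta(M-1))$. For finite $p$ above this threshold the rate is $n^{-(\beta+1/p)/(2\beta+d+2M-2)}$. The result covers all $\beta>1$ when $d\le2$, $K\le3$ or $M=2$, together with an explicit further range, and we prove that some restriction on the parameters is necessary. The estimator runs in polynomial time. It treats the graphs of the functions as intersecting manifolds, separates them with an annular graph with straight-path constraints, and refines each by local regression.

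**Keywords:** mixed regression, minimax rates, label switching, multi-manifold clustering, method of moments.

## 1 Introduction

We approach *nonparametric mixed regression* with tools from multi-manifold clustering. The data are $n$ independent copies of a pair $(X,Y)$ with

$$Y=f_Z(X)+\sigma\xi,\qquad \mathbb P(Z=k)=w_k,\quad k=1,\dots,K. \tag{1.1}$$

Here $X\in\Omega:=[0,1]^d$, $Z$ and $\xi\sim N(0,1)$ are independent, and $Z$ is not observed. The task is to recover $f_1,\dots,f_K$ up to one permutation that is common to all of $\Omega$. The standard identifiability condition is *transversality*: two functions may meet, but only with different gradients (Huang et al., 2013).

Crossings cause two difficulties. First, the data near $x$ describe the unordered set $\{f_1(x),\dots,f_K(x)\}$, and one must decide which branch continues which. If the weights are equal, only geometry can decide this. Second, a Gaussian mixture is a singular model where its centers collide, so the usual local likelihood theory fails at a crossing. To our knowledge, the optimal rate in the presence of crossings has not been determined in the literature, even for two curves on an interval.

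The graphs $\mathcal M_k=\{(x,f_k(x))\}$ form a union of manifolds that intersect at positive angles. García Trillos, He and Li (2023) separate such manifolds by joining two points only when an almost straight path through the data connects them, and by discarding comparisons at very short range. We adapt this idea to resolve the first difficulty. The resulting labeled estimates then allow us to linearize the mixture and resolve the second.

Our first main result (**Theorem 2.1**) gives the minimax rate in every $L^p$ norm. For two crossing curves on an interval with $\beta=2$, the rates in $L^1$, $L^2$ and $L^\infty$ are

$$n^{-2/5},\qquad n^{-5/14},\qquad n^{-2/7}.$$

Thus one crossing changes the mean integrated squared error from $n^{-4/5}$ to $n^{-5/7}$. Our second result (**Theorem 2.3**) bounds the error at each point in terms of the gaps between the functions there. Our third (**Theorem 2.4**) shows that the rate formula fails when many rough components cross in high dimension.

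### 1.1 Related work

#### 1.1.1 Mixtures of regressions

Huang et al. (2013) proved identifiability under transversality and asymptotic normality at a fixed point, allowing weights and variances to depend on $x$. Xiang and Yao (2018) studied constant weights and variances. Butucea et al. (2017) obtained the pointwise minimax rate $n^{-\beta/(2\beta+d)}$ for two components at a point where their locations are separated. Werner et al. (2020) obtained optimal uniform rates for two components, one of which is known up to scale.

The closest work is Aragam and Yang (2023). They allow crossings on an interval and prove uniform $L^1$ consistency. They also allow tangencies and an unknown error density, which we do not. They use distinct weights to match the branches, and show that uniform consistency can fail without that assumption. We allow equal weights and obtain matching upper and lower rates.

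For mixtures without covariates, slow rates at collisions are well understood (Heinrich and Kahn, 2018; Wu and Yang, 2020). We use moment arguments of Lindsay (1989) and Wu and Yang (2020). Rates of a shape similar to ours occur in ordinary regression when the design density vanishes (Gaïffas, 2005; Antoniadis et al., 2014). Our refinement uses sample splitting and orthogonal scores, as in Chernozhukov et al. (2018). Here the Jacobian of the score vanishes on an unknown set.

#### 1.1.2 Multi-manifold clustering

Paths with curvature constraints were proposed for clustering by Babaeian et al. (2015). García Trillos et al. (2023) introduced annular graphs with angle constraints and analyzed them through *inner* and *outer* connectivity. Chen and Li (2026) sharpened their spectral bounds. These analyses concern samples that lie on the manifolds. In (1.1) the noise has constant size, so the observations themselves cannot be clustered consistently. We apply the path test to estimated mixture centers instead.

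### 1.2 Contributions and outline

- We construct a graph whose connected components are exactly the $K$ regression surfaces.
- We give a polynomial-time estimator whose error adapts to the local crossing pattern.
- We prove matching lower bounds, including all logarithmic factors.
- We exhibit a slower regime outside the range of our upper bound.

Section 2 states the results. Section 3 analyzes the graph, and Section 4 defines the estimator. The remaining proofs are in Appendix A.

## 2 Set up and main results

Fix integers $d\ge1$ and $2\le M\le K$, and numbers $\beta>1$, $\tau>0$, $L\ge3\tau K$, $c_X\ge1$ and $0<w_{\min}\le1/K$. Let $\ell$ be the largest integer smaller than $\beta$. Write

$$\Delta_{jk}=|f_j-f_k|,\qquad \operatorname{gap}=\min_{j\ne k}\Delta_{jk},\qquad \gamma=\beta+\frac d2,\qquad \zeta=\sqrt{\frac{\log n}{n}}.$$

**Assumption 1.** The model (1.1) satisfies the following.

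1. The density of $X$ lies in $[1/c_X,c_X]$. Also $w_k\ge w_{\min}$ and $0\le\sigma\le1$.
2. The partial derivatives of each $f_k$ of orders $0,\dots,\ell$ are bounded by $L$. Those of order $\ell$ are $(\beta-\ell)$-Hölder with constant $L$.
3. For $j\neq k$, $\ \Delta_{jk}+|\nabla f_j-\nabla f_k|\ge\tau$ on $\Omega$.
4. For every $x$ and $k$, at most $M$ indices $j$, including $k$, satisfy $\Delta_{jk}(x)<\tau$.

The last condition is vacuous when $M=K$.

**Assumption 2.** With $m=\min\{M-1,K-2\}$, we have $m(d-2\beta)<\beta(d+2\beta)$.

Assumption 2 holds whenever $d\le2\beta$ or $m\le\beta$. In particular, it holds whenever $d\le2$, $K\le3$ or $M=2$.

Throughout, $n$ is large. Estimators may use the parameters fixed at the start of this section. Constants in $\lesssim$ and $\asymp$ depend on these parameters and on any fixed moment order. A statement holds *with overwhelming probability* (w.o.p.) if, for every $N$, it holds with probability at least $1-n^{-N}$ with constants that may depend on $N$.

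### 2.1 Minimax rates

Define the loss

$$\mathcal L_p(\hat f,f)=\min_{\pi\in S_K}\Big\|\max_k|\hat f_{\pi(k)}-f_k|\Big\|_{L^p(\Omega)}.$$

Let $R_n(p)=\inf_{\hat f}\sup(\mathbb E\mathcal L_p^p)^{1/p}$ for $p<\infty$, and $R_n(\infty)=\inf_{\hat f}\sup\mathbb E\mathcal L_\infty$. The suprema run over all models satisfying Assumption 1.

**Theorem 2.1 (Minimax rates).** *Let Assumption 2 hold, and put $p_*=\frac{2\beta+d}{2\beta(M-1)}$. Then*

$$R_n(p)\asymp\begin{cases}
n^{-\beta/(2\beta+d)}, & 1\le p<p_*,\\
n^{-\beta/(2\beta+d)}(\log n)^{1/p}, & 1\le p=p_*,\\
n^{-(\beta+1/p)/(2\beta+d+2M-2)}, & p_*<p<\infty,\ p\ge1,\\
n^{-\beta/(2\beta+2M-1)}, & p=\infty,\ d=1,\\
(\log n/n)^{\beta/(2\beta+d+2M-2)}, & p=\infty,\ d\ge2.
\end{cases}$$

*The upper bounds are attained in time polynomial in $n$.*

**Remark 2.2.**

1. The lower bounds do not need Assumption 2. They hold with uniform design, $\sigma=1$ and any known weights. So not knowing $w$ and $\sigma$ costs only a constant factor.
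2. At distance $t$ from an $M$-fold crossing, the noise is amplified by $t^{-(M-1)}$. On the crossing, a window of side $h$ therefore gives error $h^\beta+h^{-(M-1)}(nh^d)^{-1/2}$. Optimizing over $h$ explains the denominator $2\beta+d+2M-2$.

### 2.2 Pointwise rates

For $0<\nu<1$, let $h_k(x;\nu)$ be the unique positive solution $h$ of

$$F_k(x,h):=h^{\gamma}\prod_{j\ne k}\big(\Delta_{jk}(x)+h\big)=\nu. \tag{2.1}$$

The algorithm of Section 4 produces estimates $g^0,\dots,g^T$, where $T$ does not depend on $n$.

**Theorem 2.3 (Pointwise rates).** *Let Assumptions 1 and 2 hold. After one random relabeling of the components, for every fixed $q\ge1$ and all $x,k$,*

$$\big(\mathbb E|g^T_k(x)-f_k(x)|^q\big)^{1/q}\lesssim h_k(x;n^{-1/2})^\beta .$$

*Moreover, w.o.p. and simultaneously for all $x,k$,*

$$|g_k^{T-1}(x)-f_k(x)|\lesssim h_k(x;\zeta)^\beta,\qquad |\hat w_k-w_k|\lesssim\zeta,\qquad |\hat\sigma_{T-1}^2-\sigma^2|\lesssim\zeta^{2\beta/\gamma}+\zeta .$$

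### 2.3 Many rough components

**Theorem 2.4.** *Suppose $M=K>2\beta+1$. There are $c>0$ and $d_0$, depending only on $K$ and $\beta$, such that for $d\ge d_0$,*

$$R_n(\infty)\gtrsim n^{-\beta/(2\beta+d+2K-2+c)}.$$

**Remark 2.5.** Assumption 2 therefore cannot be deleted from Theorem 2.1. We do not claim that its boundary is sharp, and we do not determine the rate outside it. We also do not treat covariate-dependent weights or adaptation to $\beta$.

## 3 Annular graphs with straight-path constraints

Put $b=\min\{\beta,2\}$ and

$$\varepsilon=n^{-1/(4K^2(d+3))},\qquad \varepsilon_+=\varepsilon,\qquad \varepsilon_-=\varepsilon^{(2+b)/3},\qquad \kappa=\varepsilon^{(1+2b)/3}.$$

Then $\varepsilon^b\ll\kappa\ll\varepsilon_-\ll\varepsilon_+$. Partition $\Omega$ into cubic *cells* of side $r=1/\lceil n^{1/(d+2)}\rceil\ll\varepsilon$.

The input in this section is a list of $K$ numbers for each cell. Let $\hat\Theta(x)$ be the list of the cell containing $x$. We assume that, in Hausdorff distance,

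$$d_H\big(\hat\Theta(x),\{f_1(x),\dots,f_K(x)\}\big)\le\eta\quad\text{for all }x\in\Omega,\qquad \eta\lesssim\varepsilon^2. \tag{3.1}$$

**Definition 3.1.** Let $(x_i,y_i)=(1-\frac iK)(x,y)+\frac iK(x',y')$ for $i=0,\dots,K$. The points $(x,y)$ and $(x',y')$ are joined by a *straight path* if $\operatorname{dist}(y_i,\hat\Theta(x_i))\le\kappa$ for every $i$.

**Definition 3.2 (Annular graph).** A cell is *retained* if the entries of its list are pairwise more than $\varepsilon_-$ apart. The vertices are the pairs $(x,y)$ with $x$ the center of a retained cell and $y\in\hat\Theta(x)$. Two vertices are adjacent if $|x-x'|_\infty\le\varepsilon_+$ and a straight path joins them.

At the center $x$ of a retained cell, two entries cannot both be within $\eta$ of the same $f_k(x)$. Hence (3.1) matches entries and functions bijectively, and $\operatorname{gap}(x)\ge\varepsilon_--2\eta$. The *label* of a vertex $(x,y)$ is the unique $k$ with $|y-f_k(x)|\le\eta$.

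**Theorem 3.3 (Inner connectivity).** *Under Assumption 1 and (3.1), the vertices with a given label form a connected subgraph. Every point of $\Omega$ is within $\varepsilon_+$ of the center of a retained cell, in the norm $|\cdot|_\infty$.*

**Theorem 3.4 (Outer connectivity).** *Under the same assumptions, no edge joins vertices with different labels.*

**Remark 3.5.** In García Trillos et al. (2023) the inner radius removes short edges, and a sparse set of false edges may remain. Here it removes vertices that have a close vertical neighbor. This eliminates all false edges, so connected components suffice and no spectral step is needed.

### 3.1 Proofs of Theorems 3.3 and 3.4

**Lemma 3.6.** *For every axis-parallel cube $Q\subset\Omega$ of side $s$ and every $\lambda>0$,*
$$\operatorname{vol}\{x\in Q:\operatorname{gap}(x)\le\lambda\}\lesssim\lambda s^{d-1}.$$

**Proof.** It suffices to treat one pair $j,k$. The case $\lambda>\tau/2$ is trivial. By subdividing, we may take $s$ below a small constant. If $\Delta_{jk}\le\lambda\le\tau/2$ at a point of $Q$, then $|\nabla(f_j-f_k)|\ge\tau/2$ there. The gradient is Hölder, so some partial derivative of $f_j-f_k$ has modulus at least $\tau/(4\sqrt d)$ throughout $Q$. Each line in that direction meets $\{\Delta_{jk}\le\lambda\}\cap Q$ in length $O(\lambda)$. Apply Fubini's theorem. ∎

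By Taylor's theorem, for $|x-x'|_\infty\le\varepsilon_+$ and $a\in[0,1]$,

$$\big|f_k((1-a)x+ax')-(1-a)f_k(x)-af_k(x')\big|\lesssim\varepsilon^b. \tag{3.2}$$

**Proof of Theorem 3.3.** Take two vertices with label $k$ and $|x-x'|_\infty\le\varepsilon_+$. By (3.1) and (3.2), $\operatorname{dist}(y_i,\hat\Theta(x_i))\le2\eta+C\varepsilon^b\le\kappa$. So they are adjacent.

Partition $\Omega$ into cubes of side $1/\lceil4/\varepsilon_+\rceil$. Since $\varepsilon_-\ll\varepsilon_+$, Lemma 3.6 shows that each cube contains a point with $\operatorname{gap}>\varepsilon_-+2\eta$. By (3.1), the cell of that point is retained. Assign its center to the cube.

The centers assigned to neighboring cubes are within $\varepsilon_+/2+2r\le\varepsilon_+$ of each other. Every point of $\Omega$ is within $\varepsilon_+$ of the center assigned to its cube. Each retained cell carries one vertex of each label, so both claims follow. ∎

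**Proof of Theorem 3.4.** Consider an edge. Each of the $K+1$ points on its path satisfies $|y_i-f_j(x_i)|\le\kappa+\eta$ for some $j$, and two of them share the same $j$. By (3.2), the affine function

$$a\mapsto(1-a)\big(y-f_j(x)\big)+a\big(y'-f_j(x')\big)$$

has modulus at most $2\kappa$ at two points of $[0,1]$ that are at least $1/K$ apart. It therefore has modulus at most $(4K+2)\kappa$ at $a=0$ and $a=1$.

If either endpoint had a label other than $j$, the gap there would be at most $(4K+2)\kappa+\eta<\varepsilon_--2\eta$. This is impossible at the center of a retained cell. ∎

## 4 The estimator

For a polynomial $P$ and $v\in\mathbb R$, let $H_vP=\sum_{i\ge0}(v/2)^iP^{(2i)}/i!$. Then $H_vH_{v'}=H_{v+v'}$ and $\mathbb EP(\theta+\sigma\xi)=H_{\sigma^2}P(\theta)$. Hence, for fixed $\hat\sigma^2$,

$$\mathbb E\big[H_{-\hat\sigma^2}P(Y)\mid X=x\big]=\sum_jw_jH_vP(f_j(x)),\qquad v=\sigma^2-\hat\sigma^2. \tag{4.1}$$

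Set

$$\vartheta=\frac{d-2\beta}{d+2\beta},\qquad \beta_0=\beta-\max\{1,m\vartheta\},\qquad c_0=\frac{\beta_0}{3(\gamma+K)}.$$

Assumption 2 says that $\beta_0>0$. Let $T$ be the least integer with $\varepsilon^{(1+c_0)^{T-1}}\le n^{-1/2}$. Define

$$\nu_t=\max\{\varepsilon^{(1+c_0)^t},\zeta\}\quad(0\le t<T),\qquad \nu_T=n^{-1/2}.$$

Split the sample into $2T+2$ folds of equal size, discarding any remainder. Steps 1 and 3, and each execution of 4(a) and 4(b), use a fresh fold. Estimates of $f_k$, $w_k$ and $\sigma^2$ are always clipped to $[-L,L]$, $[w_{\min},1]$ and $[0,1]$. Any undefined quantity is set to zero before clipping.

**Step 1 (Unlabeled centers).** In each cell, compute the first $2K$ empirical moments of $Y$. Fit a $K$-component Gaussian mixture with centers in $[-L,L]$, weights at least $w_{\min}$ and common variance in $[0,1]$. Do this by minimizing the largest moment discrepancy over a $1/n$-net of the parameters. The fitted centers form $\hat\Theta$. Let $\hat\sigma_0^2$ be the fitted variance in the first cell.

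**Step 2 (Labels).** Build the graph of Definition 3.2. Let $g_k^0(x)$ be the height of the vertex in the $k$-th connected component whose cell center is nearest to $x$.

**Step 3 (Weights).** Using Lemma 3.6, fix $c_1>0$ such that $\operatorname{vol}\{\operatorname{gap}\le2c_1\}\le1/2$ throughout the class. Put
$$S=\{x:\min_{j\ne k}|g_j^0(x)-g_k^0(x)|\ge c_1\},\qquad J=2K^2(d+3).$$
For $x\in S$, let $B_{k,x}$ be the polynomial of degree less than $KJ$ such that $B_{k,x}-\mathbf 1_{j=k}$ vanishes to order $J$ at $g_j^0(x)$ for every $j$. Let $\hat w_k$ be the average of $H_{-\hat\sigma_0^2}B_{k,X_i}(Y_i)$ over $X_i\in S$.

**Step 4 (Refinement).** For $t=1,\dots,T$, write $g=g^{t-1}$ and proceed as follows.

(a) Define

$$\Psi_{k,x}(y)=\int_{g_k(x)}^y\prod_{j\ne k}(u-g_j(x))\,du,\qquad A_k=\prod_{j\ne k}(g_k-g_j),$$

$$U_k(x,y)=A_k(x)g_k(x)+\frac1{\hat w_k}\Big[H_{-\hat\sigma_{t-1}^2}\Psi_{k,x}(y)-\sum_j\hat w_j\Psi_{k,x}(g_j(x))\Big].$$

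Let $\hat h_k(x)$ solve (2.1) with $g$ in place of $f$ and $\nu=\nu_t$. *Select* the dyadic cube $Q\ni x$ with side in $(\hat h_k(x)/2,\hat h_k(x)]$. Set $g_k^t(x)=\hat P_{k,Q}(x)$, where

$$\hat P_{k,Q}=\operatorname*{argmin}_{\deg P\le\ell}\sum_{X_i\in Q}\big(U_k(X_i,Y_i)-A_k(X_i)P(X_i)\big)^2.$$

(b) Let $V_x(y)=\prod_j(y-g_j^t(x))^2$. Obtain $\hat\sigma_t^2$ by adding to $\hat\sigma_{t-1}^2$ the average, over $X_i\in S$, of

$$\frac{2H_{-\hat\sigma_{t-1}^2}V_{X_i}(Y_i)}{\sum_j\hat w_jV_{X_i}''(g_j^t(X_i))}.$$

Since $\Psi_{k,x}'$ vanishes at $g_j(x)$ for $j\ne k$, errors in the other components affect $U_k$ only at second order. Since $A_k$ vanishes at estimated crossings, each fit relies on the part of its window away from the crossing and extrapolates inward. For fixed class parameters, every step takes time polynomial in $n$. The exponents in Steps 1–3 were chosen to keep the proofs short, not for practical use.

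## Appendix A. Proofs of main results

### A.1 Preliminary estimates

When analyzing a fold, we condition on all earlier folds.

**Lemma A.1.** *Let $E\subset\Omega$ have volume $|E|\gtrsim n^{-d/(d+2)}$. Let $|z(x,y)|\lesssim\mathbf 1_E(x)(1+|y|)^l$ for a fixed $l$. Let $\Sigma$ be the sum of $z(X_i,Y_i)-\mathbb Ez(X,Y)$ over a fold. Then $\|\Sigma\|_q\lesssim\sqrt{qn|E|}$, uniformly for $4\le q\le\log^2n$. In particular, $|\Sigma|\lesssim\sqrt{n|E|\log n}$ w.o.p.*

**Proof.** For independent centered $Z_i$ and $q\ge2$, Rosenthal's inequality in the form of Pinelis (1994) gives, with a universal $C$,

$$\Big\|\sum Z_i\Big\|_q\le C\sqrt q\Big(\sum\mathbb EZ_i^2\Big)^{1/2}+Cq\Big(\sum\mathbb E|Z_i|^q\Big)^{1/q}.$$

Here the first term is $O(\sqrt{qn|E|})$. The second is $O(q^{1+l/2}(n|E|)^{1/4})$, which is smaller because $n|E|\gtrsim n^{2/(d+2)}$. Markov's inequality with $q=N\log n$ gives the last claim. ∎

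**Lemma A.2.** *Suppose two mixtures of the form fitted in Step 1 have their first $2K$ moments within $\delta\le1$. Then their variances differ by $O(\delta^{1/K})$, and their sets of centers are within Hausdorff distance $O(\delta^{1/(2K^2)})$.*

**Proof.** Let $\pi,\pi'$ be the mixing measures and $v\ge v'$ the variances. Let $P$ have degree at most $2K$ and bounded coefficients. Comparing the expectations of $H_{-v'}P$ gives

$$\Big|\int H_{v-v'}P\,d\pi-\int P\,d\pi'\Big|\lesssim\delta.$$

Take $P=R^2$, where $R$ is the monic polynomial of degree $K$ whose roots are the centers of $\pi'$. Then $\int P\,d\pi'=0$. Projecting on the Hermite polynomial of degree $K$ gives

$$H_{v-v'}P(\theta)=\mathbb ER(\theta+\sqrt{v-v'}\,\xi)^2\ge K!\,(v-v')^K.$$

So $v-v'\lesssim\delta^{1/K}$. Consequently $|\int P\,d(\pi-\pi')|\lesssim\delta^{1/K}$ for every $P$ as above. Taking $P=R^2$ again shows that each center of $\pi$ is within $O(\delta^{1/(2K^2)})$ of a center of $\pi'$. This last step also applies with $\pi$ and $\pi'$ exchanged. ∎

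**Lemma A.3.** *The bandwidths $h_k=h_k(x;\nu)$ satisfy the following.*

1. $\nu^{1/\gamma}\lesssim h_k\le\nu^{1/(\gamma+K-1)}$.
2. *$F_k(x,s)\asymp\nu$ if and only if $s\asymp h_k$. For $\nu\le\nu'<1$, $\ h_k(x;\nu')\le(\nu'/\nu)^{1/\gamma}h_k$.*
3. $h_j\le h_k+\Delta_{jk}(x)$.
4. *If $|x'-x|\lesssim h_k$, then $h_k(x';\nu)\asymp h_k$.*

**Proof.** Part 1 follows from $0\le\Delta_{jk}\le2L$. Part 2 follows from $a^\gamma\le F_k(x,ah)/F_k(x,h)\le a^{\gamma+K-1}$ for $a\ge1$.

For part 3, write $F_j(x,h)=h^{\gamma-1}\prod_{i=1}^K(\Delta_{ij}+h)$. The triangle inequality gives $F_j(x,h_k+\Delta_{jk})\ge F_k(x,h_k)=\nu$.

For part 4, the $\Delta_{jk}$ are Lipschitz, so $F_k(x',h_k)\asymp\nu$. Now use part 2. ∎

### A.2 Initialization

We will prove by induction that, w.o.p., for $0\le t<T$ and all $k$,

$$|g_k^t-f_k|\lesssim h_k(\cdot\,;\nu_t)^\beta\ \text{ on }\Omega,\qquad |\hat\sigma_t^2-\sigma^2|\lesssim\nu_t^{2\beta/\gamma}+\zeta. \tag{$I_t$}$$

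The following bound is immediate from the definition of $H_v$:

$$\big|H_v[(\cdot-g)^l](\theta)\big|\lesssim\big(|\theta-g|+|v|^{1/2}\big)^l. \tag{A.1}$$

**Proposition A.4.** *W.o.p., after relabeling, $(I_0)$ holds and $|\hat w_k-w_k|\lesssim\zeta$. Also $\operatorname{vol}S\ge1/2$, and $\operatorname{gap}\ge c_1/2$ on $S$.*

**Proof.** The conditional moments $\mathbb E[Y^l\mid X=x]$, $l\le 2K$, are Lipschitz in $x$. Apply Lemma A.1 to the counts and moment sums in each cell. W.o.p., the empirical moments are within $O(r\sqrt{\log n})=o(\varepsilon^{4K^2})$ of the conditional moments at every point of the cell. The same then holds for the fitted moments.

Lemma A.2 yields (3.1) and $|\hat\sigma_0^2-\sigma^2|\lesssim\varepsilon^2$. By Theorems 3.3 and 3.4, the graph has exactly $K$ components, and after relabeling $\|g_k^0-f_k\|_\infty\lesssim\varepsilon$. Since $\nu_0=\varepsilon$ and $\beta<\gamma$, Lemma A.3(1) gives $(I_0)$. The claims about $S$ follow as well.

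On $S$ the interpolation nodes are separated, so $B_{k,x}$ has bounded coefficients. By (4.1) and (A.1), each term averaged in Step 3 has conditional mean $w_k+O(\varepsilon^J)=w_k+O(n^{-1/2})$. Lemma A.1 finishes the proof. ∎

### A.3 One round of refinement

Fix $1\le t\le T$. Assume $(I_{t-1})$ and the conclusions of Proposition A.4. Write $\nu=\nu_t$, $h_j=h_j(x;\nu)$, $g=g^{t-1}$ and $v=\sigma^2-\hat\sigma_{t-1}^2$.

The schedule satisfies $\nu\ge\nu_{t-1}^{1+c_0}$, so $\nu_{t-1}/\nu\le\nu^{-c_0}$. By Lemma A.3, with $\Lambda=C\nu^{-c_0}$,

$$|g_j-f_j|\le e_j:=\Lambda h_j^\beta,\qquad |v|\lesssim e_j^2+\zeta,\qquad \Lambda^2h_j^{\beta_0}\lesssim\nu^{c_0}=o(1). \tag{A.2}$$

Since $\beta_0\le\beta-1$, we have $e_j=o(h_j)$ uniformly. Lemma A.3(3) then gives, for all $i,j$,

$$\big||g_i-g_j|-\Delta_{ij}\big|=o(\Delta_{ij}+h_j). \tag{A.3}$$

So replacing $f$ by $g$ changes $F_k(x,h_k)$ by a bounded factor. Lemma A.3(2), applied to $g$, gives $\hat h_k\asymp h_k$.

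**Lemma A.5 (Bias).** *Uniformly in $x$,*
$$\big|\mathbb E[U_k\mid X=x]-A_k(x)f_k(x)\big|\lesssim\nu h_k^{-d/2}.$$

**Proof.** Write $\Psi=\Psi_{k,x}$, and note that $\Psi'(g_j)=A_k\mathbf 1_{j=k}$. By (4.1) and $|\hat w_j-w_j|\lesssim\zeta$, the left side is $O(\zeta+\sum_j|\mathrm{Rem}_j|)$, where

$$\mathrm{Rem}_j=H_v\Psi(f_j)-\Psi(g_j)-\Psi'(g_j)(f_j-g_j).$$

We have $\zeta\lesssim\nu h_k^{-d/2}$, because $\nu\ge n^{-1/2}$ and $h_k$ is at most a fixed negative power of $n$.

Expand $\Psi(y)=\sum_lq_l(y-g_j)^l$. The coefficients are bounded, so (A.1) and (A.2) give

$$|\mathrm{Rem}_j|\lesssim\zeta+\sum_{l\ge2}|q_l|e_j^l\le\zeta+\Big(\frac{e_j}{h_j}\Big)^2\sum_{l\ge1}|q_l|h_j^l.$$

Put $u=h_j+\Delta_{jk}$, so that $u\ge\max\{h_j,h_k\}$ by Lemma A.3(3). The product form of $\Psi'$, together with (A.3) and (2.1), gives

$$\sum_{l\ge1}|q_l|h_j^l\le h_j\prod_{i\ne k}(h_j+|g_i-g_j|)\lesssim h_j\prod_{i\ne k}(h_j+\Delta_{ij})=\frac{\nu h_j^{2-\gamma}}u.$$

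Therefore

$$|\mathrm{Rem}_j|\lesssim\zeta+\nu h_k^{-d/2}\Lambda^2\Gamma,\qquad \Gamma:=\frac{h_j^{\beta-d/2}h_k^{d/2}}u.$$

By (A.2), it suffices to show that $\Gamma\lesssim\max\{h_j,h_k\}^{\beta_0}$.

If $h_j\ge h_k$ or $d\le2\beta$, then $\Gamma\le\max\{h_j,h_k\}^{\beta-1}$, which is enough. Otherwise, dividing the equations (2.1) for $j$ and $k$ gives

$$\Big(\frac{h_k}{h_j}\Big)^\gamma=\frac{\Delta_{jk}+h_j}{\Delta_{jk}+h_k}\prod_{i\ne j,k}\frac{\Delta_{ij}+h_j}{\Delta_{ik}+h_k}\le\prod_{i\ne j,k}\frac{\Delta_{ik}+u}{\Delta_{ik}+h_k}\lesssim\Big(\frac u{h_k}\Big)^m.$$

For the last step, each factor is at most $u/h_k$. The factors with $\Delta_{ik}\ge\tau$ are bounded, and at most $m$ others remain. Since $d/2-\beta=\gamma\vartheta$ and $1\le u/h_k\lesssim1/h_k$,

$$\Gamma=\frac{h_k^\beta}{u}\Big(\frac{h_k}{h_j}\Big)^{\gamma\vartheta}\lesssim h_k^{\beta-1}\Big(\frac u{h_k}\Big)^{m\vartheta-1}\lesssim h_k^{\beta_0}.\qquad∎$$

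**Lemma A.6 (Local fit).** *Let $Q$ be a cube of side $s$ selected for component $k$. Then $h_k\asymp s$ on $Q$. W.o.p., simultaneously for all such cubes,*

$$\sup_Q|\hat P_{k,Q}-f_k|\lesssim s^\beta\Big(1+\frac{\Xi_Q}{\nu\sqrt n}\Big),$$

*where $\|\Xi_Q\|_q\lesssim\sqrt q$ uniformly for $4\le q\le\log^2n$.*

**Proof.** The first claim follows from $\hat h_k\asymp h_k$ and Lemma A.3(4). In particular $s\gtrsim n^{-1/(2\beta+d)}$. So there are $O(n)$ selected cubes, and Lemma A.1 applies to each.

Put $D=\nu s^{-\gamma}$. Then $\prod_{j\ne k}(\Delta_{jk}+s)\asymp D$ on $Q$, and (A.3) gives $|A_k|\lesssim D$. By Lemma 3.6, $\operatorname{gap}\ge cs$ on at least half of $Q$, for a small constant $c$. On that half, (A.3) gives $|A_k|\gtrsim D$.

Let $\phi$ be the vector of monomials of degree at most $\ell$, in coordinates that map $Q$ to the unit cube. For a unit vector $a$, the fraction of $Q$ where $|a\cdot\phi|\le\lambda$ decreases to zero with $\lambda$. This fraction is upper semicontinuous in $a$, so the convergence is uniform by Dini's theorem. Fix $\lambda$ for which the fraction is always at most $1/4$. Then $|A_k\,a\cdot\phi|\gtrsim D$ on a quarter of $Q$.

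Applying Lemma A.1 entrywise, we get w.o.p.

$$\lambda_{\min}\Big(\sum_{X_i\in Q}(A_k^2\phi\phi^\top)(X_i)\Big)\gtrsim ns^dD^2,\qquad \#\{i:X_i\in Q\}\lesssim ns^d.$$

Let $P_Q$ be a Taylor polynomial of $f_k$ with $|f_k-P_Q|\lesssim s^\beta$ on $Q$. Let $W=U_k-\mathbb E[U_k\mid X]$. Since $\nu s^{-d/2}=Ds^\beta$, Lemma A.5 gives $U_k=A_kP_Q+O(Ds^\beta)+W$ on $Q$. The normal equations yield

$$\sup_Q|\hat P_{k,Q}-P_Q|\lesssim s^\beta+\frac{\Xi_Q}{D\sqrt{ns^d}},\qquad \Xi_Q:=\frac{\big|\sum_{X_i\in Q}(A_k\phi)(X_i)W_i\big|}{D\sqrt{ns^d}}.$$

We have $D\sqrt{ns^d}=\nu\sqrt n\,s^{-\beta}$. Since $|W|\lesssim(1+|Y|)^K$, Lemma A.1 bounds the moments of $\Xi_Q$. ∎

### A.4 Proofs of Theorem 2.3 and of the upper bounds in Theorem 2.1

**Proof of Theorem 2.3.** Let $1\le t<T$ and assume $(I_{t-1})$. W.o.p., $\max_Q\Xi_Q\lesssim\sqrt{\log n}\le\nu_t\sqrt n$. So Lemma A.6 gives the first part of $(I_t)$.

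On $S$ the gaps are bounded below. Hence $|g_j^t-f_j|\lesssim e:=\nu_t^{\beta/\gamma}$ and $V_x''(g_j^t)\asymp1$ there. The polynomial $V_x$ has a double zero at each $g_j^t$. Expanding around it gives

$$H_vV_x(f_j)=\tfrac v2V_x''(g_j^t)+O(e^2+v^2).$$

By (4.1), each term averaged in Step 4(b) has conditional mean $v+O(e^2+v^2+\zeta)$. Lemma A.1 gives $|\hat\sigma_t^2-\sigma^2|\lesssim e^2+v^2+\zeta$ w.o.p. Since $\nu_{t-1}^2\le\nu_t$, we have $v^2\lesssim e^2+\zeta$. This proves $(I_t)$.

As $\nu_{T-1}=\zeta$, the high-probability claims follow. In round $T$ we have $\nu\sqrt n=1$, and Lemma A.6 gives the moment bound. The exceptional events contribute $O(n^{-N})$ because the estimates are bounded. This is negligible for $N\ge q$. ∎

**Proof of the upper bounds.** Define

$$h_*=\nu^{1/(\gamma+M-1)},\qquad s_t=(\nu t^{1-M})^{1/\gamma},\qquad \mathcal D=\{t=2^{-i}:h_*\le t\le1/4\}.$$

Note that $s_t\le h_*\le t$ for $t\in\mathcal D$. Assumption 1(4) gives $F_k(x,h)\gtrsim h^\gamma(\operatorname{gap}(x)+h)^{M-1}$. Hence $h_k\lesssim h_*$ everywhere, and $h_k\lesssim s_t$ where $\operatorname{gap}\ge t$.

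By Lemma 3.6, $\operatorname{vol}\{\operatorname{gap}\le2t\}\lesssim t$. Summing over dyadic values of the gap gives, for $a>0$,

$$\int_\Omega h_k^a\lesssim\sum_{t\in\mathcal D}t\,s_t^a\asymp\begin{cases}\nu^{a/\gamma},&a(M-1)<\gamma,\\ \nu^{a/\gamma}\log(1/\nu),&a(M-1)=\gamma,\\ h_*^{a+1},&a(M-1)>\gamma.\end{cases} \tag{A.4}$$

For $p<\infty$, use $g^T$. Integrate Theorem 2.3 and apply (A.4) with $\nu=n^{-1/2}$ and $a=\beta p$.

For $p=\infty$ and $d\ge2$, use $g^{T-1}$ and the bound $h_k\lesssim h_*$ with $\nu=\zeta$.

For $p=\infty$ and $d=1$, use $g^T$. Each point $x$ lies in $O(1)$ selected dyadic intervals, since their lengths $s_Q$ are all comparable to $h_k(x)$. For a large fixed $q$, Lemma A.6 and (A.4) bound the conditional $q$-th moment of the uniform error, off the exceptional event, by a constant times

$$\sum_Qs_Q^{\beta q}\lesssim\int_\Omega h_k^{\beta q-1}\lesssim h_*^{\beta q}.\qquad∎$$

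### A.5 Proof of the lower bounds in Theorem 2.1

Take $X$ uniform and $\sigma=1$. The next estimate is standard; see Wu and Yang (2020).

**Lemma A.7.** *Let $\pi,\pi'$ be probability measures that integrate $e^{y^2}$. Let $\pi'$ have mean $\mu$ and variance at most $L^2$. Then*

$$\mathrm{KL}\big(\pi*N(0,1)\,\|\,\pi'*N(0,1)\big)\lesssim\sum_{l\ge1}\frac1{l!}\Big(\int(y-\mu)^l\,d(\pi-\pi')\Big)^2.$$

**Proof.** Translate so that $\mu=0$, and let $\varphi$ be the standard normal density. Jensen's inequality gives $\pi'*\varphi\ge e^{-L^2/2}\varphi$. Bound KL by the $\chi^2$ divergence. Then expand $\varphi(y-\theta)=\varphi(y)\sum_l\mathrm{He}_l(y)\theta^l/l!$ and use the orthogonality of the Hermite polynomials. ∎

*Construction.* Put $z=x_1-\frac12$. Choose slopes $a_1<\dots<a_M$ with spacing $2\tau$ and $\sum_{k\le M}w_ka_k=0$. The implicit function theorem gives an analytic curve $\alpha(y)\in\mathbb R^M$, for $y$ near $0$, such that

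$$\alpha(0)=a,\qquad \alpha_1(y)=a_1+y,\qquad \sum_{k\le M}w_k\alpha_k(y)^l=\sum_{k\le M}w_ka_k^l\quad(1\le l<M).$$

Indeed, the Jacobian in $\alpha_2,\dots,\alpha_M$ is a rescaled Vandermonde matrix.

For each $t\in\mathcal D$, tile the slab $\{t\le z\le2t\}$ with dyadic cubes $Q=x_Q+[0,s]^d$, where $s\in(s_t/2,s_t]$. Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ and a small $c>0$. Put $u_Q=cs^\beta\psi((x-x_Q)/s)$, and let $u$ be the sum of $u_Q$ over any subset of the cubes. Define

$$f_k=z\,\alpha_k(u/z)\quad(k\le M),\qquad f_k\equiv\tau M+2\tau(k-M)\quad(k>M),$$

with $f_k=a_kz$ for $k\le M$ wherever $u=0$.

*Membership in the class.* In the coordinate $y=(x-x_Q)/s$, we have $z/s\ge1$ on $Q$. So $u/z$ and its derivatives in $y$ are $O(cs^{\beta-1})$. Thus $f_k-a_kz$ is $cs^\beta$ times a compactly supported function of $y$ with uniformly bounded derivatives up to order $\ell+1$.

The supports are disjoint, so the total perturbation has Hölder norm $O(c)$ and $C^1$ norm $o(1)$. The unperturbed functions satisfy Assumption 1 with $2\tau K$ in place of $L$ and $2\tau$ in place of $\tau$. Hence the perturbed functions satisfy Assumption 1 for small $c$.

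*Divergence.* Adding one bump $u_Q$ preserves the first $M-1$ moments of the mixing measure of the first $M$ components. That measure has mean zero. Its $l$-th moment changes by at most $C^lt^{l-1}|u_Q|$. By convexity of KL and Lemma A.7, the divergence between the two $n$-sample laws is at most a constant times

$$ns^d\,t^{2M-2}c^2s^{2\beta}\le c^2n\nu^2. \tag{A.5}$$

*Separation.* On $\{z>0\}$ we have $\min_kf_k=a_1z+u$. For every permutation $\pi$,

$$|\min_k\hat f_k-\min_kf_k|\le\max_k|\hat f_{\pi(k)}-f_k|.$$

So any estimator of $f$ gives an estimator of $u$ on this set with no larger loss.

*Conclusion.* We use the standard forms of Assouad's, Le Cam's and Fano's lemmas (Tsybakov, 2009, Chapter 2).

For $p<\infty$, take $\nu=n^{-1/2}$. By (A.5), neighboring hypotheses have total variation distance at most $1/2$ when $c$ is small. Assouad's lemma gives

$$R_n(p)^p\gtrsim\sum_Q\|u_Q\|_p^p\asymp\sum_{t\in\mathcal D}t\,s_t^{\beta p}.$$

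This is the sum evaluated in (A.4).

For $p=\infty$ and $d=1$, take the same $\nu$ and one bump in the innermost slab. Le Cam's lemma gives $R_n(\infty)\gtrsim h_*^\beta$.

For $p=\infty$ and $d\ge2$, take $\nu=\zeta$. The innermost slab contains of order $h_*^{1-d}$ cubes, and the logarithm of this number is of order $\log n$. The one-bump hypotheses are separated by order $h_*^\beta$. Each has divergence $O(c^2\log n)$ from $u=0$. Fano's lemma gives $R_n(\infty)\gtrsim h_*^\beta$. ∎

### A.6 Proof of Theorem 2.4

We use a rough random function to imitate additional variance, a device from Wang et al. (2008) and Shen et al. (2020). Take equal weights, uniform design and $\sigma=1$.

Since $K>2\beta+1$, we can choose exponents, independently of $d$, such that

$$\tfrac12<\rho_1<1,\qquad \rho_2:=\tfrac12\big(\beta+K-2-\rho_1(K-3)\big)>\beta,\qquad 1<\rho_3<\rho_2/\beta.$$

Put $h=n^{-1/(2\beta+d+2K-4+4\rho_1)}$ and $\lambda=h^{\rho_1}$. Let $Q$ be a cube of side $h$ in $\{h\le z\le2h\}$, and let $e(x)=ch^{\rho_2}\psi((x-x_Q)/h)$. Start from

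$$f_k^0=\lambda+a_kz,\quad a_k=2\tau k\quad(k<K),\qquad f_K^0=0.$$

*First hypothesis.* Replace $f_K^0$ by $eG$, where
$$G(x)=\sum_{i\in\mathbb Z^d}\xi_i\psi_0(h^{-\rho_3}x-i).$$
The $\xi_i$ are independent standard normal variables, and $\psi_0\in C_c^\infty$ satisfies $\sum_i\psi_0(\cdot-i)^2=1$. With probability tending to one, the Hölder norm of $eG$ is $O(h^{\rho_2-\beta\rho_3}\sqrt{\log n})=o(1)$, so Assumption 1 holds.

The values of $G$ at points pairwise more than $Ch^{\rho_3}$ apart are independent standard normal variables. The probability that two design points in $Q$ are closer than this is

$$O(n^2h^{d+d\rho_3})=O\big(h^{d(\rho_3-1)-2(2\beta+2K-4+4\rho_1)}\big),$$

which tends to zero once $d$ is large enough. The law of the sample is then within $o(1)$, in total variation, of an i.i.d. model with conditional mixing measure

$$\pi_x=\frac1K\Big(\sum_{k<K}\delta_{f_k^0(x)}+N(0,e(x)^2)\Big).$$

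*Second hypothesis.* Let $P(y)=\prod_k(y-f_k^0(x))$. Let $\tilde P$ be the monic polynomial of degree $K$ whose roots have power sums $K\int y^l\,d\pi_x$ for $l\le K$. Put $v=e^2/\lambda^2$. By Newton's identities and homogeneity, there is a fixed real polynomial $R$ such that

$$\tilde P(y)=P(y)+\lambda^Kv\,R(y/\lambda,z/\lambda,v).$$

To first order in $e^2$, only the second power sum changes. So to that order, $\tilde P-P$ is the polynomial part of $-e^2P(y)/(2y^2)$. At $z=0$ we have $P(y)=y(y-\lambda)^{K-1}$, which gives $R(1,0,0)=(-1)^{K-1}/2\ne0$.

On $Q$, substitute $y=\lambda+z\alpha$. The equation $\tilde P=0$ becomes

$$\Big(1+\frac{\alpha z}\lambda\Big)\prod_{k<K}(\alpha-a_k)+\omega\,R\Big(1+\frac{\alpha z}\lambda,\frac z\lambda,v\Big)=0,$$

where $\omega=v(\lambda/z)^{K-1}=c^2h^{\beta-1}\psi^2(h/z)^{K-1}$. The three quantities $\omega$, $z/\lambda$ and $v$ tend to zero uniformly. The implicit function theorem gives real roots $\alpha_k=a_k+\omega Z_k(\omega,z/\lambda,v)$, with $Z_k$ analytic and $Z_k(0)\ne0$. Since the sum of the roots is unchanged, the roots of $\tilde P$ are

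$$f_k=f_k^0+c^2h^\beta\psi^2(h/z)^{K-2}Z_k\quad(k<K),\qquad f_K=-\sum_{k<K}(f_k-f_k^0).$$

Outside $Q$, put $f_k=f_k^0$. The perturbations are smooth bumps at scale $h$, so Assumption 1 holds for small $c$, as in Section A.5. On $Q$, the function $\max_kf_k=f_{K-1}$ differs from its value under the first hypothesis by order $c^2h^\beta$ in supremum norm.

*Divergence.* Let $\pi_x'$ and $\pi_x^0$ be the uniform measures on the roots of $\tilde P$ and $P$. Let $\mu=O(\lambda)$ be their common mean.

On the circle $|y|=3\lambda$ we have $\tilde P'/\tilde P-P'/P=O(v/\lambda)$. The residue theorem therefore gives $|\int(y-\mu)^l\,d(\pi_x'-\pi_x^0)|\le v(C\lambda)^l$. The binomial theorem and $|\mathbb E\xi^i|\le\sqrt{i!}$ give $|\int(y-\mu)^l\,d(\pi_x-\pi_x^0)|\le v(C\lambda)^l\sqrt{l!}$.

The first $K$ moments of $\pi_x$ and $\pi_x'$ agree. By Lemma A.7, the divergence between the two i.i.d. models is at most a constant times

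$$nh^d\,\|v\|_\infty^2\,\lambda^{2K+2}\lesssim c^4\,nh^{d+2\beta+2K-4+4\rho_1}=c^4.$$

For small $c$, the two hypotheses are within $1/2$ in total variation. Le Cam's argument gives $R_n(\infty)\gtrsim h^\beta$. This is the claimed bound, with $4\rho_1-2>0$ as the constant in the exponent. ∎
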